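# Long-Term Reward Prediction without Stability: Optimal Guarantees for Every Discount Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Bagnell (2015) proved that a stable algorithm with no regret on the Bellman error predicts discounted rewards within a factor $2(1+\gamma)^2/(1-\gamma)^2$ of the best predictor in its class. By changing the targets given to the algorithm, we remove the stability assumption and lower the factor to 1. We also allow an adversary to choose a new discount in $[0,1]$ at every step. The reduction is deterministic, applies to any function class, and preserves small-loss bounds. For finite classes, its additive error is optimal up to a constant on every discount sequence. For every convex class with a terminal state, we determine the minimax regret on each given discount sequence up to universal constants. Finally, for a fixed discount, a randomized reduction attains factor 1 with one learner and one stored state.

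## 1 INTRODUCTION

In policy evaluation, a learner watches a stream of states and rewards and estimates the discounted reward still to come. The quantity it estimates is never fully observed. Temporal difference (TD) and residual gradient methods (Baird, 1995) therefore train on the disagreement between successive estimates. One would like to know what such training guarantees when the stream obeys no statistical model.

Schapire and Warmuth (1996) gave the first such guarantees, for linear TD($\lambda$), with leading constant 1 at $\lambda=1$. Forster and Warmuth (2003) obtained logarithmic regret for linear predictors, and Li (2008) analyzed the linear residual gradient method. Sun and Bagnell (2015, Theorem 3.3) treated arbitrary classes and algorithms. They assume that an algorithm has no regret on the Bellman error and that its successive predictors are close on average, a condition called *online stability*. They conclude that its average prediction error is asymptotically at most $2(1+\gamma)^2/(1-\gamma)^2$ times that of any fixed predictor. Later work covers mirror descent on the TD loss (Sun and Bagnell, 2016) and Gaussian process ensembles (Lu and Giannakis, 2021).

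Delayed feedback offers a second approach. Let $H=1/(1-\gamma)$, and let $\rho(n)$ be a concave regret bound for a regression algorithm. One can truncate the reward sum after $H\ln T$ steps and run that many copies of the algorithm in rotation (Weinberger and Ordentlich, 2002; Joulani et al., 2013). For a fixed discount this already gives factor 1, with additive error of order $H\ln T\cdot\rho(T/(H\ln T))$. It is therefore the stronger baseline for general classes. Finer results are known for delayed convex optimization (Qiu et al., 2025; Ryabchenko et al., 2026) and adversarially batched feedback (Qiao and Wu, 2026). In those models each loss arrives whole, whereas a long-term reward arrives in infinitely many installments.

We study arbitrary discounts $\gamma_t\in[0,1]$, revealed online. Transition-dependent discounts (White, 2017) cover fixed discounting, undiscounted episodes of unknown lengths, and mixtures of the two. Cut the stream into *blocks*, closing a block once the product of its discounts is at most $1/2$. We show that the block lengths $n_1,\dots,n_M$ govern the problem.

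1. **A reduction without stability (Theorem 3.3).** Any regression algorithm with regret $\rho$ yields factor 1 and additive error $6\sum_s\rho(N_s)$, where $N_s$ counts the blocks of length at least $s$. For a fixed discount this is $O(H\rho(\lceil 2T/H\rceil))$, which removes the logarithm from the baseline.
2. **A single learner (Theorem 4.1).** For a fixed discount and a stream chosen in advance, expected additive error $H\rho(T/H)$ is attainable with one update per step and one stored state.
3. **Optimality on every discount sequence (Theorems 5.1 and 5.3).** For classes of $2^d$ functions, the minimax regret has the order of the total length of the $d$ longest blocks. For each convex class with a terminal state, it has the order of an offset Rademacher complexity weighted by the block lengths.

The main difficulty is to combine learners that wait for different installments of the same target. Each may beat the comparator on its own installment while their combination predicts poorly. We shift their targets so that disagreeing with one designated learner never pays, and we make the shifts cancel on average.

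## 2 PRELIMINARIES

### 2.1 PROBLEM SETTING

At step $t=0,\dots,T-1$, the learner sees a state $x_t$ and predicts $p_t$. It then sees a reward $r_t$ and a discount $\gamma_t\in[0,1]$. The long-term rewards satisfy

$$v_t=r_t+\gamma_tv_{t+1},$$

where $v_T$ is the unobserved value of the rest of the stream. We assume that $|v_t|\le1$ for $0\le t\le T$, and that the functions in the class $\mathcal F$ take values in $[-1,1]$.

The model of Sun and Bagnell (2015) has $\gamma_t=\gamma<1$, $|r_t|\le R$ and $|f|\le P$. It becomes a special case after division by $V=\max\{P,HR\}$, and then also $|r_t|\le1-\gamma$. In the original units, our additive terms are multiplied by $V^2$.

For a comparator $f^*\in\mathcal F$, write $e_t=p_t-v_t$ and $e_t^*=f^*(x_t)-v_t$. The *regret* against $f^*$ is $\sum e_t^2-\sum e_t^{*2}$, with sums over $0\le t<T$.

Let $g_t(y)$ be $r_t+\gamma_ty$ clipped to $[-1,1]$. For $t\le u$, define

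$$g_{t,u}=g_t\circ\cdots\circ g_{u-1},\qquad \Gamma_{t,u}=\gamma_t\cdots\gamma_{u-1},$$

with $g_{t,t}$ the identity and $\Gamma_{t,t}=1$. The map $g_{t,u}$ is known at the start of step $u$. It sends $[-1,1]$ into itself, is $\Gamma_{t,u}$-Lipschitz, and satisfies $g_{t,u}(v_u)=v_t$.

### 2.2 NO-REGRET BASE LEARNERS

A *base learner* is a deterministic algorithm that repeatedly receives a state $x_j$, predicts $q_j\in[-1,1]$, and receives a target $z_j\in[-9,9]$.

**Definition.** Let $\alpha\ge0$, and let $\rho$ be nondecreasing with $\rho(0)=0$. A base learner is an *$(\alpha,\rho)$-learner* if, for every $n$, every sequence of $n$ examples and every $f\in\mathcal F$,

$$\sum_{j=1}^n(q_j-z_j)^2\le(1+\alpha)\sum_{j=1}^n(f(x_j)-z_j)^2+\rho(n).\tag{1}$$

It is *no-regret* if $\alpha=0$ and $\rho(n)=o(n)$.

Positive $\alpha$ accommodates small-loss bounds. A randomized learner can be replaced by its mean prediction, by Jensen's inequality.

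Bellman residual algorithms are base learners. The Bellman error $(f(x)-r-\gamma f(x'))^2$ is the regression loss when $\gamma=0$. For any $\gamma<1$, it equals $(1-\gamma)^2(f(x)-z)^2$ on the transition $x'=x$, $r=(1-\gamma)z$. Hence any algorithm with a regret bound for arbitrary sequences of bounded transitions qualifies.

The targets must be changed to obtain factor 1. Suppose rewards are zero and two states alternate. Let $\mathcal F$ consist of $f\equiv1$ and a function $f^*$ with values $\pm(1-\gamma)/(1+\gamma)$ on the two states. Both have Bellman error $(1-\gamma)^2$ at every step. Always playing $f$ is stable and has zero Bellman regret, yet its prediction error is $(1+\gamma)^2/(1-\gamma)^2$ times that of $f^*$.

### 2.3 BLOCKS AND THREADS

Partition the steps into consecutive *blocks* $B_i=\{a_i,\dots,b_i\}$, $i=1,\dots,M$. Here $a_1=0$, and $b_i$ is the first $b\ge a_i$ with $\Gamma_{a_i,b+1}\le1/2$, or $T-1$ if there is none. By construction,

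$$\Gamma_{t,b_i}>\tfrac12\quad(t\in B_i),\qquad \Gamma_{a_i,a_{i+1}}\le\tfrac12\quad(i<M).\tag{2}$$

Put $n_i=|B_i|$, $n_{\max}=\max_in_i$ and $N_s=|\{i:n_i\ge s\}|$. Note that $\sum_{s\ge1}N_s=T$. For a fixed discount, all blocks except possibly the last have a common length $\bar n$, and the last is no longer. This length satisfies $H/2\le\bar n\le\lceil H\rceil$.

For each $s\ge1$ we form two *threads*. One consists of the $s$-th steps of the odd blocks, and the other of the $s$-th steps of the even blocks. Each has at most $N_s$ elements. The threads partition the steps, and the learner knows the thread of a step before predicting. Consecutive elements $t_j<t_{j+1}$ of a thread enclose a whole block, so

$$\Gamma_{t_j,t_{j+1}}\le\tfrac12.\tag{3}$$

## 3 ONLINE LEARNING FOR ARBITRARY DISCOUNT SEQUENCES

We prove two lemmas and then the main theorem. The first lemma concerns a single step. It combines predictions $q_1,q_2,\dots$ aimed at different installments of the target. Its shifts act as an exact penalty on disagreement, in the spirit of the penalty that Cutkosky and Orabona (2018) use to enforce constraints.

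If $\alpha>0$, let $\psi(\delta)$ be $\delta/(4\alpha)$ clipped to $[-4,4]$. If $\alpha=0$, let $\psi(\delta)=4\operatorname{sign}(\delta)$, with $\psi(0)=0$.

**Lemma 3.1** *Let $c_k\ge0$ sum to 1, with $c_1=1/2$. Let $q_k\in[-1,1]$, $p=q_1$, and $v=p+\sum_kc_kD_k$ with $|D_k|\le4$. Define*

$$\theta_k=\psi(q_k-p)\ \ (k\ge2),\qquad\theta_1=-2\sum_{k\ge2}c_k\theta_k,\qquad z_k=p+D_k-\theta_k.\tag{4}$$

*Then $|z_k|\le9$, and for every real $y$,*

$$(p-v)^2-(1+\alpha)(y-v)^2\le\sum_kc_k\big[(q_k-z_k)^2-(1+\alpha)(y-z_k)^2\big]+6\alpha\sum_kc_kD_k^2.$$

**Proof** All $|\theta_k|\le4$, so $|z_k|\le9$. Since $\sum_kc_k\theta_k=0$, we have $\sum_kc_kz_k=v$. Put $W=\sum_kc_k(z_k-v)^2$. Then $\sum_kc_k(y'-z_k)^2=(y'-v)^2+W$ for every $y'$. Applying this at $y'=p$ and $y'=y$ shows that the claim is equivalent to

$$\sum_kc_k\big[(p-z_k)^2-(q_k-z_k)^2\big]+\alpha W\le6\alpha\sum_kc_kD_k^2.\tag{5}$$

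The bracket vanishes for $k=1$. For $k\ge2$, write $\delta_k=q_k-p$. We claim that

$$(p-z_k)^2-(q_k-z_k)^2=2\delta_k(D_k-\theta_k)-\delta_k^2\le8\alpha\theta_k(D_k-\theta_k).$$

This is immediate if $\delta_k=4\alpha\theta_k$. Otherwise $|\theta_k|=4$, and $\delta_k-4\alpha\theta_k$ has the sign of $\theta_k$. Since $|D_k|\le4$, we get $(\delta_k-4\alpha\theta_k)(D_k-\theta_k)\le0$, which proves the claim.

Jensen's inequality gives $c_1\theta_1^2\le\sum_{k\ge2}c_k\theta_k^2$. Therefore

$$W\le\sum_kc_k(D_k-\theta_k)^2\le2\sum_kc_kD_k^2+4\sum_{k\ge2}c_k\theta_k^2.$$

The left side of (5) is thus at most

$$2\alpha\sum_kc_kD_k^2+\alpha\sum_{k\ge2}c_k(8\theta_kD_k-4\theta_k^2).$$

The inequality $8\theta D-4\theta^2\le4D^2$ finishes the proof. ∎

**The reduction.** Each thread $t_1<t_2<\cdots$ is handled separately. For every *level* $k\ge1$, set $c_k=2^{-k}$ and keep $k+1$ copies of the base learner. At step $t_j$:

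1. Copy number $j\bmod(k+1)$ of level $k$ receives $x_{t_j}$ and predicts $q_{j,k}$.
2. The output is $p_{t_j}=q_{j,1}$, and the shifts $\theta_{j,k}$ are computed from (4).

The target for the prediction $q_{j,k}$ is $z_{j,k}=p_{t_j}+D_{j,k}-\theta_{j,k}$, where

$$D_{j,k}=2^k(G_{j,k}-G_{j,k-1}),\qquad G_{j,k}=g_{t_j,t_{j+k}}(p_{t_{j+k}}).$$

It is delivered just after the prediction at step $t_{j+k}$. The copy is next needed at $t_{j+k+1}$, so it experiences no delay.

The $G_{j,k}$ are multi-step TD targets. Rescaling their increments is the telescoping device used in unbiased simulation (Rhee and Glynn, 2015).

**Lemma 3.2** *On a thread $t_1<\dots<t_n$, the reduction with an $(\alpha,\rho)$-learner satisfies, for every $f^*\in\mathcal F$,*

$$(1-54\alpha)\sum_{j=1}^ne_{t_j}^2\le(1+\alpha)\sum_{j=1}^ne_{t_j}^{*2}+3\rho(n).$$

**Proof** For the analysis, set $t_j=T$ for $j>n$, and set $p_T=v_T$, so that $e_T=0$. This defines the undelivered targets, namely those with $j+k>n$. Each belongs to the last prediction of its copy, so supplying it changes no prediction.

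We have $G_{j,0}=p_{t_j}$, and $G_{j,k}=v_{t_j}$ whenever $j+k>n$. Hence

$$v_{t_j}=p_{t_j}+\sum_k2^{-k}D_{j,k}.$$

For $l\le n$, let $d_l=g_{t_l,t_{l+1}}(p_{t_{l+1}})-p_{t_l}$ be the Bellman residual along the thread. By (3), and by $e_T=0$ when $l=n$,

$$|d_l|\le\min\big\{2,\ |e_{t_l}|+\tfrac12|e_{t_{l+1}}|\big\}.$$

The triangle inequality in $\ell_2$ gives $\sum_ld_l^2\le\frac94\sum_le_{t_l}^2$.

Now fix $j,k$ and put $l=j+k-1$. If $l>n$, then $D_{j,k}=0$. Otherwise $G_{j,k}$ and $G_{j,k-1}$ are the images under $g_{t_j,t_l}$ of two points at distance $|d_l|$. That map is $2^{1-k}$-Lipschitz by (3), so $|D_{j,k}|\le2|d_l|$. Consequently,

$$|D_{j,k}|\le4,\qquad\sum_{j=1}^nD_{j,k}^2\le9\sum_{j=1}^ne_{t_j}^2.$$

Apply Lemma 3.1 at each $t_j$ with $y=f^*(x_{t_j})$, and sum over $j$. By (1), the brackets of level $k$ sum to at most $(k+1)\rho(n)$. The remaining terms sum to at most $54\alpha\sum_je_{t_j}^2$. Since $\sum_{k\ge1}2^{-k}(k+1)=3$, the lemma follows. ∎

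**Theorem 3.3** *Run the reduction with any $(\alpha,\rho)$-learner. For every stream of states, rewards and discounts as in Section 2.1, possibly chosen adaptively, and every $f^*\in\mathcal F$,*

$$(1-54\alpha)\sum e_t^2\le(1+\alpha)\sum e_t^{*2}+6\sum_{s=1}^{n_{\max}}\rho(N_s).\tag{6}$$

*If the base learner is no-regret and $n_{\max}=o(T)$, which holds for every fixed $\gamma<1$, then*

$$\limsup_{T\to\infty}\frac1T\Big(\sum e_t^2-\inf_{f^*\in\mathcal F}\sum e_t^{*2}\Big)\le0.\tag{7}$$

**Proof** For each $s\le n_{\max}$ there are two threads, each of length at most $N_s$. Summing Lemma 3.2 over the threads gives (6).

Suppose $\rho(n)=o(n)$. For each $\delta>0$ there is a $C_\delta$ with $\rho(n)\le\delta n+C_\delta$ for all $n$. Then $\sum_s\rho(N_s)\le\delta T+C_\delta n_{\max}$. Divide by $T$, let $T\to\infty$, and then let $\delta\to0$. ∎

The reduction needs neither $T$ nor the future discounts. Its output is always the prediction of one copy of the base learner. So if that learner selects functions from $\mathcal F$, the reduction does too, even when $\mathcal F$ is not convex.

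Each step is a finite computation, because at $t_j$ all levels $k\ge j$ use untrained copies and make the same prediction. When $\alpha=0$ and $T$ is known, $K=\lceil\log_2T\rceil+3$ levels suffice. To see this, double $c_K$, halve $D_{j,K}$, and drop the later levels. Lemma 3.1 then applies with $G_{j,K}$ in place of $v_{t_j}$. These differ by at most $2^{1-K}$, so the regret bound grows by at most $2^{3-K}T\le1$. This version makes $O(\log T)$ calls to the base learner per step.

## 4 ALGORITHMS

Let $n_{(1)}\ge n_{(2)}\ge\cdots$ be the sorted block lengths, padded with zeros. Exchanging the order of summation gives

$$\sum_s\rho(N_s)=\sum_{j\ge1}n_{(j)}\big(\rho(j)-\rho(j-1)\big).\tag{8}$$

Thus the $j$-th longest block is charged the base learner's $j$-th increment of regret.

### 4.1 EXPONENTIAL WEIGHTS

Suppose $|\mathcal F|\le2^d$. On our range the square loss is $1/200$-exp-concave. The exponentially weighted average therefore has regret at most $200\ln|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Its regret on one example is at most 40, so we may take $\rho(n)=200\min\{n,d\}$. Equations (6) and (8) yield

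$$\sum e_t^2\le\sum e_t^{*2}+1200\,(n_{(1)}+\dots+n_{(d)}).\tag{9}$$

For a fixed discount the regret is $O(Hd)$, independent of $T$.

As another example, take one undiscounted episode of length $\sqrt T$, all other episodes of length 1, and $d\le\sqrt T$. Then (9) is $O(\sqrt T)$. The bound of Joulani et al. (2013), which uses the largest backlog of targets, has order $d\sqrt T$.

### 4.2 GRADIENT DESCENT IN AN RKHS

Let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space whose kernel is at most 1 on the diagonal. Projected gradient descent from zero, with step size $\eta$, has regret at most $1/(2\eta)+(\eta/2)\sum_j\|\nabla_j\|^2$ (Zinkevich, 2003). Here $\|\nabla_j\|^2\le4(q_j-z_j)^2$. Choosing $2\eta=\alpha/(1+\alpha)$ gives (1) with $\rho(n)=(1+\alpha)^2/\alpha$ for $n\ge1$.

For $0<\alpha\le1/108$, Theorem 3.3 becomes

$$\sum e_t^2\le(1+110\alpha)\sum e_t^{*2}+13\,n_{\max}/\alpha.$$

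Given bounds $L\ge\sum e_t^{*2}$ and $h\ge n_{\max}$, tuning $\alpha$ gives regret $O(\sqrt{hL}+h)$.

### 4.3 A SINGLE LEARNER

For a fixed discount, randomization removes the need for many copies. Keep one base learner and at most one stored state, initially none. At step $t$:

1. Make a scratch copy of the learner. If a state is stored, train the scratch copy on it with target $Hr_{t-1}$.
2. Output the scratch copy's prediction $p_t$ at $x_t$.
3. Draw an independent bit $\xi_t$ with $\Pr(\xi_t=1)=1-\gamma$. If $\xi_t=1$, the scratch copy replaces the learner and $x_t$ becomes the stored state. Otherwise discard the scratch copy.

Geometric stopping is a classical way to estimate discounted sums (Fox and Glynn, 1989). Random subsampling is used in label-efficient prediction (Cesa-Bianchi and Lugosi, 2006) and in learning with limited capacity for pending feedback (Ryabchenko et al., 2025). Here the same bits do both jobs, so one target is completed exactly when the next state is sampled.

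**Theorem 4.1** *Let $\gamma_t=\gamma<1$ and $|r_t|\le1-\gamma$. Let the infinite stream be fixed in advance, with $v_t=\sum_{k\ge0}\gamma^kr_{t+k}$. Suppose (1) holds for targets in $[-1,1]$, with $\alpha=0$ and $\rho$ concave on $[0,\infty)$. Then for every $f^*\in\mathcal F$,*

$$\mathbb E\sum e_t^2\le\sum e_t^{*2}+H\rho(T/H).$$

**Proof** Continue the bits beyond time $T$. Let $\nu(t)$ be the first $u>t$ with $\xi_u=1$, and put $z_t=Hr_{\nu(t)-1}\in[-1,1]$. Then

$$\mathbb Ez_t=\sum_{k\ge0}(1-\gamma)\gamma^kHr_{t+k}=v_t.$$

The prediction $p_t$ depends only on bits before $t$, and $z_t$ only on bits after $t$. Hence $p_t$, $\xi_t$ and $z_t$ are independent. A difference of two square losses is affine in their common target, so

$$\mathbb E\sum(e_t^2-e_t^{*2})=H\,\mathbb E\sum\xi_t\big[(p_t-z_t)^2-(f^*(x_t)-z_t)^2\big].$$

When $\xi_t=1$, the value $p_t$ is the base learner's prediction after training, in order, on all $(x_u,z_u)$ with $u<t$ and $\xi_u=1$. By (1), the sum on the right is at most $\rho(\sum\xi_t)$. Jensen's inequality completes the proof. ∎

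## 5 OPTIMALITY

Fix an arbitrary discount sequence $\gamma_0,\dots,\gamma_{T-1}$. The lower bounds in this section hold even for randomized learners that know it in advance.

### 5.1 FINITE CLASSES

**Theorem 5.1** *For every integer $d\ge1$ there is a class of at most $2^d$ functions with the following property. For every learner, there is a stream with $|r_t|\le1-\gamma_t$ on which some $f^*$ has zero prediction error and*

$$\mathbb E\sum e_t^2\ge\tfrac1{32}\,(n_{(1)}+\dots+n_{(d)}).$$

**Proof** Among the $d$ longest blocks, choose a set $I$ of indices of one parity that carries at least half of their total length. Set $b_{M+1}=b_{M+2}=T+1$. The windows $\{b_i,\dots,b_{i+2}-1\}$, $i\in I$, are disjoint.

Draw independent uniform signs $\epsilon_i$, $i\in I$. Let $y_t=\epsilon_i$ on window $i$ and $y_t=0$ elsewhere. Set $r_t=(1-\gamma_t)y_t$ and $v_T=y_T$. Each $v_t$ is a convex combination of $y_t,\dots,y_T$, so $|v_t|\le1$. Take $x_t=t$, and let $\mathcal F$ contain the function $t\mapsto v_t$ for each choice of signs.

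Let $i\in I$ and $t\in B_i$. The coefficient of $\epsilon_i$ in $v_t$ is $\Gamma_{t,b_i}(1-\Gamma_{b_i,b_{i+2}})$ if $i\le M-2$, and $\Gamma_{t,b_i}$ otherwise. By (2), it is at least $1/4$. Nothing observed before the prediction $p_t$ involves $\epsilon_i$. Conditioning on the other signs and on the learner's randomness gives $\mathbb Ee_t^2\ge1/16$. Sum over these steps, and fix a choice of signs that attains at least the average. ∎

So (9) is optimal up to a constant on every discount sequence, although its algorithm does not know the sequence. The case $d=1$ shows that $n_{\max}=o(T)$ is necessary for sublinear worst-case regret, even against two functions. Since the comparator has zero error, allowing a larger multiplicative factor would not help.

### 5.2 GENERAL CLASSES

Now let $\mathcal F$ be any nonempty class with values in $[-\frac12,\frac12]$. Assume there is a *terminal state* $\bot$ at which all its functions vanish. For linear predictors, this is the zero feature vector.

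Let $\mathcal V$ be the minimax regret against $\mathcal F$ for the given discounts, over all streams with $|v_t|\le1$. No separate bound is imposed on individual rewards.

We use a weighted form of the sequential offset Rademacher complexity of Rakhlin and Sridharan (2014). For positive integers $w=(w_1,\dots,w_J)$ and $\sigma>0$, define

$$\mathfrak R_\sigma(w)=\sup_{\mathsf x,\mu}\ \mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^Jw_i\big(2\sigma\epsilon_iu_i-u_i^2\big),\qquad u_i=f(\mathsf x_i)-\mu_i.$$

The $\epsilon_i$ are independent uniform signs. The outer supremum is over *trees*: the state $\mathsf x_i$ and the number $\mu_i\in[-\frac12,\frac12]$ are functions of $\epsilon_1,\dots,\epsilon_{i-1}$.

**Lemma 5.2**

*(a) If $w$ is partitioned into subsequences $w^{(l)}$, then $\max_l\mathfrak R_\sigma(w^{(l)})\le\mathfrak R_\sigma(w)\le\sum_l\mathfrak R_\sigma(w^{(l)})$.*

*(b) Replacing $\sigma$ in each term $i$ by a constant $\beta_i\in[0,\sigma]$ does not increase the complexity.*

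*(c) Suppose examples arrive in batches of known sizes $w_1,\dots,w_J$, with targets revealed at the end of each batch. Some learner with predictions in $[-\frac12,\frac12]$ has regret at most $\mathfrak R_\sigma(w)$ whenever every target is within $\sigma$ of its prediction.*

*(d) If $\mathcal F$ is convex and $\lambda\ge1$, then $\mathfrak R_{\lambda\sigma}(w)\le\lambda^2\mathfrak R_\sigma(w)$.*

The proof is in the Appendix.

**Theorem 5.3** *Let $\mathbf n=(n_1,\dots,n_M)$ be the block lengths. Then*

$$\tfrac14\,\mathfrak R_{1/10}(\mathbf n)\le\mathcal V\le2\,\mathfrak R_{10}(\mathbf n).$$

*If $\mathcal F$ is convex, then $\mathfrak R_1(\mathbf n)/400\le\mathcal V\le200\,\mathfrak R_1(\mathbf n)$.*

**Proof** The second statement follows from the first and Lemma 5.2(d).

*Upper bound.* At level $k$, use $k$ learners from Lemma 5.2(c) with $\sigma=10$, one for each residue class of blocks modulo $k$. Call the level's prediction $q_{t,k}$, and output $p_t=q_{t,1}$.

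For $t\in B_i$, set $G_{t,0}=p_t$. For $k\ge1$, set $G_{t,k}=g_{t,a_{i+k}}(0)$ if $i+k\le M$, and $G_{t,k}=v_t$ otherwise. Put $D_{t,k}=2^k(G_{t,k}-G_{t,k-1})$, so that $v_t=p_t+\sum_k2^{-k}D_{t,k}$.

Clearly $|D_{t,1}|\le4$. If $k\ge2$ and $i+k-1\le M$, then $G_{t,k-1}$ and $G_{t,k}$ are the images under $g_{t,a_{i+k-1}}$ of $0$ and of a point of $[-1,1]$. By (2), this map is $2^{2-k}$-Lipschitz, so $|D_{t,k}|\le4$. All remaining $D_{t,k}$ vanish.

Define the targets by (4), with $\alpha=0$ and $c_k=2^{-k}$. They lie within 10 of the predictions. The level-$k$ targets for block $i$ are known before block $i+k$ begins, if that block exists. Otherwise they affect no prediction. Lemma 3.1 and Lemma 5.2(a,c) bound the regret by

$$\sum_{k\ge1}2^{-k}k\,\mathfrak R_{10}(\mathbf n)=2\,\mathfrak R_{10}(\mathbf n).$$

*Lower bound.* Let $\sigma=1/10$. By Lemma 5.2(a), some residue class of blocks modulo 4 has lengths $w$ with $\mathfrak R_\sigma(w)\ge\mathfrak R_\sigma(\mathbf n)/4$. Call these blocks $C_1,\dots,C_J$, with last steps $\tau_1<\dots<\tau_J$. There are $4k-1$ whole blocks between $C_i$ and $C_{i+k}$, so

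$$\Gamma_{\tau_i,\tau_{i+k}}\le2^{1-4k}.\tag{10}$$

Let $\bar\Gamma_i\in[\frac12,1]$ be the average of $\Gamma_{t,\tau_i}$ over $t\in C_i$, and put $h_i=2\sigma/\bar\Gamma_i\le4\sigma$.

Fix a tree $(\mathsf x,\mu)$ and draw an infinite sequence of independent signs. Set $(x_t,m_t)=(\mathsf x_i,\mu_i)$ on $C_i$, and $(x_t,m_t)=(\bot,0)$ elsewhere. Let $v_T=m_T=0$ and

$$r_t=m_t-\gamma_tm_{t+1}+\sum_{i=1}^Jh_i\epsilon_i\mathbf 1\{t=\tau_i\}.$$

Backward induction gives

$$v_t=m_t+\sum_{i:\tau_i\ge t}\Gamma_{t,\tau_i}h_i\epsilon_i.$$

By (10), $|v_t|\le\frac12+4\sigma(1+\frac2{15})<1$, so the stream is admissible.

The observations preceding $p_t$, and also $m_t$, depend only on the signs with $\tau_i<t$. Given those signs, $v_t$ has mean $m_t$. Hence $\mathbb E(p_t-v_t)^2\ge\mathbb E(m_t-v_t)^2$ for every learner, and $\mathcal V\ge\mathbb E\sup_fS(f)$, where

$$
\begin{aligned}
S(f)&=\sum_t\big[(m_t-v_t)^2-(f(x_t)-v_t)^2\big]\\
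&=\sum_{i=1}^Jw_i\Big(4\sigma\epsilon_iu_i+2\sum_{k\ge1}2^{-k}\beta_{i,k}\epsilon_{i+k}u_i-u_i^2\Big).
\end{aligned}
$$

Here $\beta_{i,k}=2^k\bar\Gamma_i\Gamma_{\tau_i,\tau_{i+k}}h_{i+k}$ if $i+k\le J$, and $\beta_{i,k}=0$ otherwise. By (10), $0\le\beta_{i,k}\le2^{3-3k}\sigma\le\sigma$.

It remains to show that later signs cannot cancel the main term. Define

$$S_k(f)=\sum_{i=1}^Jw_i\big(-2\beta_{i,k}\epsilon_{i+k}u_i-u_i^2\big).$$

Condition on $\epsilon_1,\dots,\epsilon_k$. Then $(\mathsf x,\mu)$ is a tree with respect to the signs $\epsilon_i'=-\epsilon_{i+k}$. Lemma 5.2(b) therefore gives $\mathbb E\sup_fS_k(f)\le\mathfrak R_\sigma(w)$. Moreover,

$$2\sum_{i=1}^Jw_i(2\sigma\epsilon_iu_i-u_i^2)=S(f)+\sum_{k\ge1}2^{-k}S_k(f).$$

Take the supremum over $f$, then the expectation, then the supremum over trees. This gives $2\mathfrak R_\sigma(w)\le\mathcal V+\mathfrak R_\sigma(w)$. The complexity is finite, so $\mathcal V\ge\mathfrak R_\sigma(w)\ge\mathfrak R_\sigma(\mathbf n)/4$. ∎

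For example, let the states fill the unit ball of an infinite-dimensional Hilbert space, and let $\mathcal F$ be the linear functions of norm at most $1/2$. Dropping the quadratic term gives

$$\mathfrak R_1(\mathbf n)\le\sup_{\mathsf x}\mathbb E\Big\|\sum_in_i\epsilon_i\mathsf x_i\Big\|\le\|\mathbf n\|_2.$$

Orthonormal states, $\mu=0$ and $f=\sum_in_i\epsilon_i\mathsf x_i/(2\|\mathbf n\|_2)$ give $\mathfrak R_1(\mathbf n)\ge\frac34\|\mathbf n\|_2$. The minimax regret is therefore $\Theta\big(\sqrt{\sum_in_i^2}\big)$ on every discount sequence.

## 6 CONCLUSION

Any no-regret regression algorithm, stable or not, can be made to predict long-term rewards asymptotically as well as the best function in its class. This holds for adversarial discounts, provided the longest block occupies a vanishing fraction of the stream, and that condition is necessary in the worst case. For finite classes of a given size, and for each convex class with a terminal state, the block lengths determine the minimax regret up to constants.

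## 7 DISCUSSION

Our theorem modifies the learner's targets, and it requires a regret bound on all bounded target sequences. The theorem of Sun and Bagnell (2015) needs no regret and stability only on the realized stream. The example in Section 2.2 shows that those hypotheses cannot yield factor 1.

Section 3 uses only that $g_t$ is a $\gamma_t$-Lipschitz self-map of $[-1,1]$, revealed after step $t$, with $v_t=g_t(v_{t+1})$. Theorem 3.3 therefore also covers nonlinear Bellman recursions.

Two questions remain open. First, the upper bound in Theorem 5.3 uses the block lengths in advance, and we do not know whether one algorithm can attain it on all discount sequences for every convex class. Second, the truncated deterministic reduction stores $O(n_{\max}\log^2T)$ learners. We do not know whether the small memory of Theorem 4.1 is achievable against adaptive streams.

## APPENDIX: PROOF OF LEMMA 5.2

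**(a)** A tree for a subsequence extends to a tree for $w$ by using $(\bot,0)$ at the other indices. This proves the first inequality. For the second, bound the supremum over $f$ by the sum of the suprema for the subsequences. In each summand, condition on the signs outside that subsequence.

**(b)** We adapt the relaxation of Rakhlin and Sridharan (2014). For a bounded function $A:\mathcal F\to\mathbb R$, define

$$\Phi_J(A)=\sup_fA(f),\qquad\Phi_{i-1}(A)=\sup_{x,\ |\mu|\le1/2}\mathbb E_\epsilon\,\Phi_i\big(A+w_i(2\sigma\epsilon u-u^2)\big),$$

where $u(f)=f(x)-\mu$. Unrolling the recursion gives $\Phi_0(0)=\mathfrak R_\sigma(w)$. By backward induction, each $\Phi_i$ is monotone, convex and 1-Lipschitz in the supremum norm.

The function $\beta\mapsto\mathbb E_\epsilon\Phi_i(A+w_i(2\beta\epsilon u-u^2))$ is even and convex. For $\beta\in[0,\sigma]$ it is therefore at most its value at $\sigma$, which is at most $\Phi_{i-1}(A)$. Applying this for $i=J,\dots,1$ along any tree proves (b).

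**(c)** Let $A(f)$ be the regret against $f$ before batch $i$. Given a state $x$ in this batch, consider

$$\phi_\pm(\mu)=\Phi_i\big(A+w_i(\pm2\sigma u-u^2)\big).$$

At $\mu=-\frac12$ we have $u\ge0$, so $\phi_+\ge\phi_-$. At $\mu=\frac12$ the inequality is reversed. By continuity, $\phi_+(\mu)=\phi_-(\mu)$ for some $\mu$, and the learner predicts this $\mu$. Both values equal their average, which is at most $\Phi_{i-1}(A)$.

A target $z$ adds $\Delta=2(z-\mu)u-u^2$ to the regret. If $|z-\mu|\le\sigma$, convexity gives $\Phi_i(A+w_i\Delta)\le\Phi_{i-1}(A)$. For the increments $\Delta_1,\dots,\Delta_{w_i}$ of the batch, convexity again gives

$$\Phi_i\Big(A+\sum_l\Delta_l\Big)\le\frac1{w_i}\sum_l\Phi_i(A+w_i\Delta_l)\le\Phi_{i-1}(A).$$

Chaining these inequalities bounds the final regret by $\Phi_0(0)$.

**(d)** Fix $f_0\in\mathcal F$. Replace each $f$ by $f_0+(f-f_0)/\lambda$, and each $\mu_i$ by $f_0(\mathsf x_i)+(\mu_i-f_0(\mathsf x_i))/\lambda$. Convexity makes both replacements admissible, and they turn $u_i$ into $u_i/\lambda$. Since

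$$2\sigma\epsilon_i(u_i/\lambda)-(u_i/\lambda)^2=\lambda^{-2}(2\lambda\sigma\epsilon_iu_i-u_i^2),$$

we obtain $\mathfrak R_\sigma(w)\ge\lambda^{-2}\mathfrak R_{\lambda\sigma}(w)$. ∎
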